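# Sharper Frequentist Regret for Gaussian Process Thompson Sampling via Screening of Fractional Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian Process Thompson Sampling (GP-TS) with a fractional posterior, for an objective in the Matérn-$\nu$ reproducing kernel Hilbert space on $[0,1]^d$. Roy et al. (2026) give the regret exponent $\frac{2\nu+3d}{4\nu+2d}$, and tuning the ridge as in Whitehouse et al. (2023) lowers it to $\frac{\nu+2d}{2\nu+2d}$. Both analyses pay for the information gain of the whole domain. We prove that constant-temperature GP-TS attains the smaller exponent $\frac{\nu+2d-1}{2\nu+2d-1}$ for every $\nu>0$ and $d\ge1$, with no further assumption on the objective. With a space-filling initial design and an interior maximizer, it attains $\frac{2\nu+3d}{4\nu+3d}$. Both results follow from a kernel-agnostic regret bound and a screening estimate for the posterior covariance.

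## 1. Introduction

In Bayesian optimization, a learner maximizes an unknown function from noisy evaluations chosen one at a time. GP-TS chooses each evaluation by maximizing a posterior draw. Its frequentist guarantees rely on variance inflation, which Roy et al. (2026) interpret as raising the likelihood to a power $\alpha$.

Their main theorem bounds the expected regret by a multiple of $(\gamma_T\sum_t t\epsilon_t^2)^{1/2}$ when $\alpha t\epsilon_t^2<1$. Here $\gamma_T$ is the maximum information gain and $\epsilon_t$ is a contraction rate. For Matérn kernels this means $\alpha^{-1}\approx\gamma_T$ and regret $\tilde{\mathcal O}(\gamma_T\sqrt T)$.

We show that polynomially less tempering suffices. The table gives the exponent of $T$ in the regret. In the first column only $\alpha$ is tuned, as in Roy et al. In the second, the ridge $\lambda$, or equivalently the prior amplitude, is tuned as well.

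| | $\lambda=1$ | $\lambda$ tuned |
|---|---|---|
| Earlier analyses | $\frac{2\nu+3d}{4\nu+2d}$ | $\frac{\nu+2d}{2\nu+2d}$ |
| **Theorem 4** | $\frac{2\nu+3d}{4\nu+2d}-\frac{2\nu-d}{(2\nu-1)(4\nu+2d)}$, for $\nu>\frac d2$ | $\frac{\nu+2d-1}{2\nu+2d-1}$ |
| **Theorem 5** (initial design, interior maximizer) | $\frac{4\nu+5d}{8\nu+4d}$ | $\frac{2\nu+3d}{4\nu+3d}$ |

The condition $\nu>d/2$ is exactly the range in which the earlier entry of that column is below one. The minimax exponent is $\frac{\nu+d}{2\nu+d}$. Theorem 4 attains it for $d=1$. For $d\ge2$ we narrow the gap but do not close it.

The improvement uses the design that GP-TS itself produces. Where the objective is flat, the queries are dense enough to shield the posterior from distant noise. Where it is not flat, they lie near hypersurfaces. The noise that reaches any point therefore has only $(d-1)$-dimensional complexity.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the general bound, and Section 5 specializes it. Section 6 gives the concentration estimates, and Section 7 concludes. Full proofs are in the appendices.

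### 1.1 Notations

Let $L=\log T$ and $[t]=\{1,\dots,t\}$. Constants in $\lesssim$ depend on the kernel, $d$ and the norm bound $B$. The exponent in $L^C$ depends only on $\nu$ and $d$ and may change between lines. We take $T$ large, since bounded $T$ is absorbed in the constants.

"With high probability" means with probability at least $1-T^{-c_0}$, where any fixed $c_0$ is allowed at the price of larger constants. We may therefore intersect polynomially many such events.

## 2. Related Work

Chowdhury and Gopalan (2017) proved a $\tilde{\mathcal O}(\gamma_T\sqrt T)$ bound for inflated GP-TS. Roy et al. (2026) state the same Matérn rate. Their proof treats $\theta_t(x_t)-\mu_{t-1}(x_t)$ as centred although $x_t$ maximizes $\theta_t$, so we compare with their rate but use none of their results.

Whitehouse et al. (2023) obtained the exponent $\frac{\nu+2d}{2\nu+2d}$ for GP-UCB by enlarging the ridge. We borrow this tuning. It transfers to GP-TS, and gives the best earlier exponent that we know for either algorithm with a Matérn-$\nu$ prior and general $\nu,d$. The faster GP-TS rates in Vakili et al. (2021) and Takeno and Iwazaki (2026) are for objectives drawn from the prior.

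The lower bound is due to Scarlett et al. (2017); see also Ma and Scarlett (2026). Elimination algorithms match it up to logarithms (Valko et al., 2013; Li and Scarlett, 2022). For linear bandits, Gopalan (2027) reaches the minimax rate by freezing the sampling mean in stages. We study the sampler that updates a single posterior after every observation. For this sampler the obstacle is the factor $\sqrt{\gamma_T}$ in online confidence widths, which cannot be removed for general kernels and designs (Lattimore, 2023; Hu and Simchi-Levi, 2026).

Several of our tools have earlier forms. Janz et al. (2020) obtain local information gains by fitting separate processes on the cells of a partition. Screening is classical in kriging (Stein, 2002), and our cutoff argument follows the approach of Målqvist and Peterseim (2014) and Owhadi and Scovel (2019). The flat and steep cubes adapt the decomposition of Fefferman and Phong (1978), and we count cubes by polynomial approximation as in Yomdin and Comte (2004). Lemma 9 is in the spirit of the comparison of play probabilities in Agrawal and Goyal (2013).

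## 3. Problem Setup

Let $\mathcal X=[0,1]^d$ and write $k_x=k(x,\cdot)$. We assume $k(x,x)=1$ and $\|k_x-k_y\|_k\lesssim|x-y|^\zeta$ for some $\zeta>0$.

The objective $\theta_0$ satisfies $\|\theta_0\|_k\le B$. At round $t$ the learner queries $x_t$ and observes $y_t=\theta_0(x_t)+\eta_t$. Given the past and the current draw, $\eta_t$ is centred and $1$-sub-Gaussian.

Fix $\lambda,v\ge1$ and put $\alpha=1/(\lambda v^2)$. Take the prior $\mathrm{GP}(0,v^2k)$ and raise the unit-variance Gaussian likelihood to the power $\alpha$. With $A_t=(x_1,\dots,x_t)$, the resulting $\alpha$-posterior is $\mathrm{GP}(\mu_t,v^2k_t)$, where
$$\mu_t(x)=k(x,A_t)\big(k(A_t,A_t)+\lambda I\big)^{-1}y_{1:t},$$
$$k_t(x,x')=k(x,x')-k(x,A_t)\big(k(A_t,A_t)+\lambda I\big)^{-1}k(A_t,x').$$

> **Algorithm 1 (GP-TS).** Make $n_0\ge0$ predetermined queries. For $t=n_0+1,\dots,T$, draw $\theta_t\sim\mathrm{GP}(\mu_{t-1},v^2k_{t-1})$, query a measurably chosen $x_t\in\arg\max_{\mathcal X}\theta_t$, and update the posterior.

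For $n_0=0$ this is the algorithm of Roy et al. with unit noise variance, tempering parameter $\alpha$ and kernel $k/\lambda$.

Write $\sigma_t(x)^2=k_t(x,x)$ and $e_t=\mu_t-\theta_0$. The kernel $k_t$ reproduces the norm $\|g\|_t^2=\|g\|_k^2+\lambda^{-1}\sum_{i\le t}g(x_i)^2$. This and the normal equations give
$$|g(x)|\le\sigma_t(x)\|g\|_t,\qquad \langle e_t,g\rangle_t=\lambda^{-1}\sum_{i\le t}\eta_ig(x_i)-\langle\theta_0,g\rangle_k.\tag{1}$$
Taking $g=k_x$ shows that $\sigma_t^2\ge(1+T)^{-1}$. The rank-one update gives $\frac12\sigma_{t-1}^2\le\sigma_t^2\le\sigma_{t-1}^2\le1$.

For a set $I$ of rounds, let $\Gamma(I)=\frac12\log\det\big(\mathrm{Id}+\lambda^{-1}[k(x_i,x_j)]_{i,j\in I}\big)$. This function is subadditive. Conditioning on more data lowers variances, so the chain rule gives
$$\sum_{i\in I}\sigma_{i-1}(x_i)^2\le4\lambda\,\Gamma(I).\tag{2}$$
Put $\Gamma_t(U)=\Gamma(\{i\le t:x_i\in U\})$. Let $\gamma=\gamma_T(\lambda)$ be the maximum of $\Gamma([T])$ over all designs.

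**Regret.** Let $x_0$ maximize $\theta_0$, and put $\theta^*=\theta_0(x_0)$ and $\Delta=\theta^*-\theta_0$. Then $\mathrm{Regret}(T)=\sum_{t\le T}\Delta(x_t)\le2BT$.

## 4. Frequentist Regret Bound

The general bound needs the posterior mean to be accurate only at $x_0$, only from below, and only until a stopping time. Fix $\varepsilon\in(0,1]$ and put
$$\beta=\frac{v}{4\sqrt L},\qquad n_1=\Big\lceil\frac{\lambda+\gamma/v^2}{\varepsilon^2}\Big\rceil,\qquad\text{so that}\qquad\frac{n_1\varepsilon^2}{\lambda}\le2+\alpha\gamma.\tag{3}$$

**Definition 1 (Settled rounds).** A round $t>n_0$ is *settled* if $\sigma_{t-1}(x_t)\le\varepsilon$. Let $\tau$ be the $n_1$-th settled round, with $\tau=T$ if there is none.

**Assumption 2 (Early accuracy).** With probability at least $1-1/T$, we have $\mu_t(x_0)+2\beta\sigma_t(x_0)\ge\theta^*$ for all $n_0\le t<\tau$.

**Theorem 3 (General regret bound).** Under Assumption 2,
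$$\mathbb E[\mathrm{Regret}(T)]\lesssim n_0+vL^{3/2}\Big(\sqrt{\lambda(1+\gamma)T}+T\varepsilon\Big).$$

**Proof sketch of Theorem 3.** Reflecting one Gaussian coordinate turns a pessimistic draw into a draw whose maximizer is informative about $x_0$. This limits the total pessimism before $\tau$, and the first $n_1$ settled queries are then nearly optimal on average. After $\tau$, the posterior mean remains accurate on average over those queries. They keep the maximum of every later draw nearly as large as $\theta^*$. Appendix C gives the proof.

## 5. Regret Bounds for Common Kernels

**General kernels.** By (1) and Lemma 8(ii), Assumption 2 holds whenever $v$ exceeds a large multiple of $L\sqrt{1+\gamma/\lambda}$. Take $\varepsilon=1/T$. The choice $\lambda=1$ recovers $\tilde{\mathcal O}(\gamma\sqrt T)$, and $\lambda\approx\gamma$ recovers the exponent of Whitehouse et al.

**Squared exponential and rational quadratic kernels.** Here $\gamma$ is polylogarithmic (Ma and Scarlett, 2026, Table 1), so the regret is $\tilde{\mathcal O}(\sqrt T)$. This also follows from Chowdhury and Gopalan (2017), and we claim nothing new for these kernels.

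**Matérn-$\nu$ kernel.** Fix $\nu>0$ and a length-scale. Let $1\le\lambda\le T$ and $v\ge L^2$, and put
$$h=(\lambda/T)^{1/(2\nu+d)}.$$
Lemma 10 gives $\gamma\lesssim Lh^{-d}$.

**Theorem 4 (Constant temperature).** There is $c=c(\nu,d)$ with the following property. If $n_0=0$ and
$$\alpha^{-1}\ge L^c\,v^{1/\nu}h^{-(d-1)},\tag{4}$$
then $\mathbb E[\mathrm{Regret}(T)]\lesssim L^CTvh^\nu$, uniformly over $\|\theta_0\|_k\le B$. In particular, for a large enough $c'=c'(\nu,d)$:

**(a)** For every $\nu>0$, the choice $v=L^2$, $\lambda=L^{c'}T^{\frac{d-1}{2\nu+2d-1}}$ gives
$$\mathbb E[\mathrm{Regret}(T)]=\tilde{\mathcal O}\Big(T^{\frac{\nu+2d-1}{2\nu+2d-1}}\Big).$$

**(b)** For $\nu>d/2$, the choice $\lambda=1$, $v=L^{c'}h^{-\frac{\nu(d-1)}{2\nu-1}}$ gives
$$\mathbb E[\mathrm{Regret}(T)]=\tilde{\mathcal O}\Big(T^{1-\frac{\nu(2\nu-d)}{(2\nu-1)(2\nu+d)}}\Big).$$

For the next result, the initial design queries a maximizer of $\sigma_{t-1}$ for as long as $\max_{\mathcal X}\sigma_{t-1}>h^{\nu/2}$. It does not depend on the observations.

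**Theorem 5 (Initial design).** Suppose that $\mathrm{dist}(x_0,\partial\mathcal X)\ge\delta_0>0$. There is $c=c(\nu,d)$ such that, if $\alpha^{-1}\ge L^ch^{-d/2}$, then $\mathbb E[\mathrm{Regret}(T)]\lesssim L^CTvh^\nu$. The bound includes the initial queries, and its constant also depends on $\delta_0$. In particular, for a large enough $c'=c'(\nu,d)$:

**(a)** The choice $v=L^2$, $\lambda=L^{c'}T^{\frac d{4\nu+3d}}$ gives $\tilde{\mathcal O}\big(T^{\frac{2\nu+3d}{4\nu+3d}}\big)$.

**(b)** The choice $\lambda=1$, $v=L^{c'}h^{-d/4}$ gives $\tilde{\mathcal O}\big(T^{\frac{4\nu+5d}{8\nu+4d}}\big)$.

The proofs are in Appendices F and G. None of these tunings uses $B$ or $\delta_0$.

**Variance inflation in GP-TS.** Up to logarithms, the earlier analyses require $\alpha^{-1}\ge h^{-d}$. Theorem 4(a) requires $\alpha^{-1}\ge h^{-(d-1)}$. Theorem 5 requires only the square root of the earlier value, so for $\lambda=1$ it replaces $\gamma_T\sqrt T$ by $\gamma_T^{3/4}\sqrt T$.

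## 6. Local Concentration Properties of the $\alpha$-Posterior Distribution

From here on, except in Appendices A–C, $k$ is the Matérn kernel on $\mathbb R^d$. We extend $\theta_0$ to $\mathbb R^d$ without changing its norm. Let $\mathcal X'=\{z:\mathrm{dist}(z,\mathcal X)\le1\}$.

A *scale function* is a $1$-Lipschitz function $r$ on $\mathbb R^d$ such that $r\ge\max\{T^{-1/\nu},\mathrm{dist}(\cdot,\mathcal X)\}$ everywhere and $r\le3\sqrt d$ on $\mathcal X'$.

Given $r$, choose a maximal family $z_j\in\mathcal X'$ with $|z_i-z_j|\ge\min(r_i,r_j)/100$ for $i\ne j$, where $r_j=r(z_j)$. The balls $B(z_j,r_j/100)$ cover $\mathcal X'$, and the balls $B(z_j,r_j/2)$ have bounded overlap. Hence there are smooth $\chi_j\ge0$, supported in $B_j=B(z_j,r_j/20)$, whose derivatives of order $n$ are $\mathcal O(r_j^{-n})$. They satisfy $\sum_j\chi_j\le1$, with equality on $\mathcal X'$.

For $x\in\mathcal X$ and a time $t$, put
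$$u=k_t(x,\cdot)/\sigma_t(x),\qquad a_j=\|\chi_ju\|_t.$$
Note that $\|u\|_t=1$. The number $a_j$ measures how strongly the data in $B_j$ affect the posterior at $x$.

**Lemma 6 (Localized error).** Fix a nonrandom scale function. With high probability, for all $t\le T$ and $x\in\mathcal X$,
$$\frac{|e_t(x)|}{\sigma_t(x)}\le B+C\lambda^{-1/2}\sum_ja_j\sqrt{\Gamma_t(B_j)+L}.$$

*Proof.* Take $g=u$ in the second part of (1), and write $u=\sum_j\chi_ju$ on $\mathcal X$. Apply Lemma 8(iii) to each of the polynomially many balls $B_j$. ∎

The next lemma is deterministic and holds for every design. It is proved in Appendix D.

**Lemma 7 (Screening).** There is a constant $\kappa\in(0,1)$ such that the following hold whenever $\sigma_t\le\kappa r^\nu$ on $\mathcal X$.

**(a)** For every $x\in\mathcal X$, $\ \sum_ja_j^2\lesssim L$ and $\sum_jr_j^{(d-1)/2}a_j\lesssim L$.

**(b)** Suppose that $\mathrm{dist}(x,\partial\mathcal X)\ge\delta_0$ and $r(z)=R+|z-x|$ with $R\le\delta_0/10$. Then $\sum_jr_j^{d/2}a_j\lesssim R^{d/2}$. Here $\kappa$ and the constant may depend on $\delta_0$.

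## 7. Conclusion

For Matérn kernels, GP-TS needs less tempering than the global information gain suggests, and this lowers its regret exponent. Two questions remain open here: the best exponent attainable at constant temperature when $d\ge2$, and whether Theorem 5 extends to maximizers on the boundary.

## References

- Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.
- Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. AISTATS.
- Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. ICML.
- Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34.
- Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *PNAS* 75.
- Gopalan, A. (2027). Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460.
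- Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- Janz, D., Burt, D. R. and González, J. (2020). Bandit optimisation of functions in the Matérn kernel RKHS. AISTATS.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. COLT.
- Li, Z. and Scarlett, J. (2022). Gaussian process bandit optimization with few batches. AISTATS.
- Ma, C. and Scarlett, J. (2026). A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Målqvist, A. and Peterseim, D. (2014). Localization of elliptic multiscale problems. *Math. Comp.* 83.
- Owhadi, H. and Scovel, C. (2019). *Operator-Adapted Wavelets, Fast Solvers, and Numerical Homogenization*. Cambridge.
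- Roy, S., Jaiswal, P., Bhattacharya, A., Pati, D. and Mallick, B. K. (2026). Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472.
- Scarlett, J., Bogunovic, I. and Cevher, V. (2017). Lower bounds on regret for noisy Gaussian process bandit optimization. COLT.
- Stein, E. M. (1993). *Harmonic Analysis*. Princeton.
- Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.* 30.
- Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
- Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. AISTATS.
- Valko, M., Korda, N., Munos, R., Flaounas, I. and Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. UAI.
- Whitehouse, J., Wu, Z. S. and Ramdas, A. (2023). On the sublinear regret of GP-UCB. NeurIPS.
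- Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159.
- Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## Appendix A. Three Standard Bounds

**Lemma 8.** Fix a Borel set $U$. There is $K\asymp v\sqrt L$, with $K\ge4\beta$, such that the following hold with high probability for all $t\le T$.

(i) If $t>n_0$, then $|\theta_t-\mu_{t-1}|\le\frac12K\sigma_{t-1}$ on $\mathcal X$.

(ii) $\lambda\|e_t\|_t^2+\sum_{i\le t}e_{i-1}(x_i)^2\lesssim L\big(\lambda+\Gamma([t])\big)$.

(iii) $\big|\sum_{i\le t,\,x_i\in U}\eta_ig(x_i)\big|\lesssim\|g\|_t\sqrt{\lambda(\Gamma_t(U)+L)}$ for every $g$ in the RKHS.

*Proof.* (i) Given the past, $(\theta_t-\mu_{t-1})/(v\sigma_{t-1})$ is a centred Gaussian process of unit variance. Its canonical metric is at most $2\sqrt{1+T}\,\|k_x-k_y\|_k$. By Dudley's bound and Gaussian concentration, its supremum in absolute value is $\mathcal O(\sqrt L)$ with high probability.

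(ii) We use the classical least-squares recursion (Lai and Wei, 1982). Put $b_i=e_{i-1}(x_i)$ and $w_i=\lambda/(\lambda+\sigma_{i-1}(x_i)^2)\in[\frac12,1]$. By (1) and the Sherman–Morrison formula,
$$\lambda\|e_i\|_i^2=\lambda\|e_{i-1}\|_{i-1}^2-w_ib_i^2+2w_i\eta_ib_i+(1-w_i)\eta_i^2.$$
With high probability $\max_i\eta_i^2\lesssim L$. By Ville's inequality, also $2\sum_{i\le t}w_i\eta_ib_i\le\frac12\sum_{i\le t}w_ib_i^2+CL$ for all $t$. Sum the recursion, using $\|e_0\|_0\le B$ and $\sum_{i\le t}(1-w_i)\le2\Gamma([t])$.

(iii) We use the self-normalized inequality in a separable Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). For predictable $\phi_i$ and $V_t=\sum_{i\le t}\phi_i\otimes\phi_i$, it states that with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\eta_i\phi_i\Big\|^2_{(\lambda I+V_t)^{-1}}\le\log\det(I+V_t/\lambda)+2\log(1/\delta).$$
Take $\phi_i=k_{x_i}\mathbf 1\{x_i\in U\}$ and apply Cauchy–Schwarz. ∎

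## Appendix B. A Reflection Bound

**Lemma 9.** Fix $y\in\mathcal X$ and $b\in\mathbb R$. Let $N_t$ count the rounds $n_0<i\le t$ with
$$\max_{\mathcal X}\theta_i\le b\le\mu_{i-1}(y)+2\beta\sigma_{i-1}(y).$$
With high probability, $N_t\lesssim L\lambda\,\sigma_{t-1}(y)^{-2}$ for all $t\le T$.

*Proof.* Condition on a past for which the second inequality holds. Write $\sigma=\sigma_{i-1}(y)$ and $w=k_{i-1}(y,\cdot)/\sigma$. Then
$$\theta_i=\theta^\perp+vZw,$$
where $Z$ is standard normal and independent of $\theta^\perp$, and $\theta^\perp(y)=\mu_{i-1}(y)$. Define
$$E_i=\{\max\theta_i\le b,\ |Z|\le C\sqrt L\},\qquad H_i=\{w(x_i)\ge\sigma/4\}.$$
For all other pasts, let both events be empty.

Suppose $E_i$ holds. Put $Z'=|Z|+L^{-1/2}$ and $\theta'=\theta^\perp+vZ'w$. Since $vZ'\ge4\beta$, every maximizer $x'$ of $\theta'$ satisfies
$$b+v(Z'-Z)w(x')\ge\theta'(x')\ge\theta'(y)\ge b+\tfrac12vZ'\sigma.$$
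As $0<Z'-Z\le2Z'$, this forces $w(x')\ge\sigma/4$.

The map $Z\mapsto Z'$ is an isometry on each half-line. On $|Z|\le C\sqrt L$ it changes the Gaussian density by a bounded factor. Integrating over $\theta^\perp$ gives
$$\mathbb P(E_i\mid\text{past})\lesssim\mathbb P(H_i\mid\text{past}).$$

For adapted events $F_i$ with conditional probabilities $p_i$, both $\exp\sum(\mathbf 1_{F_i}-2p_i)$ and $\exp\sum(p_i/2-\mathbf 1_{F_i})$ are supermartingales. Hence, with high probability, $\sum_{i\le t}\mathbf 1_{E_i}\lesssim\sum_{i\le t}\mathbf 1_{H_i}+L$ for all $t$. With high probability the left side also equals $N_t$.

On $H_i$, the variance update gives $\sigma_i(y)^2\le\sigma^2-\sigma^4/(32\lambda)$. So $\sigma_i(y)^{-2}\ge\sigma^{-2}+1/(32\lambda)$, and therefore
$$\sum_{i\le t}\mathbf 1_{H_i}\le32\lambda\sigma_t(y)^{-2}\le64\lambda\sigma_{t-1}(y)^{-2}.\qquad∎$$

## Appendix C. Proof of Theorem 3

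Work on the events of Assumption 2, Lemma 8, and Lemma 9 with $(y,b)=(x_0,\theta^*)$. Their complement contributes $\mathcal O(1)$ to the expected regret. For $t>n_0$, put $Y_t=(\theta^*-\max\theta_t)_+$. Then
$$\Delta(x_t)\le Y_t+K\sigma_{t-1}(x_t)+|e_{t-1}(x_t)|.\tag{5}$$

*Up to $\tau$.* For $n_0<t\le\tau$ we have $Y_t\le(\theta^*-\theta_t(x_0))_+\le K\sigma_{t-1}(x_0)$. If $t$ is the $j$-th such round with $Y_t>0$, Lemma 9 gives $\sigma_{t-1}(x_0)^2\lesssim L\lambda/j$. Thus
$$\sum_{n_0<t\le\tau}Y_t^2\lesssim K^2L^2\lambda.\tag{6}$$

*After $\tau$.* Suppose $\tau<T$, and let $I$ consist of the first $n_1$ settled rounds. Apply Cauchy–Schwarz to (5), using (6), Lemma 8(ii) and (3):
$$\frac1{n_1}\sum_{i\in I}\Delta(x_i)\lesssim KL\sqrt{\frac\lambda{n_1}}+K\varepsilon+\sqrt{\frac{L(\lambda+\gamma)}{n_1}}\lesssim KL\varepsilon.$$
For $t>\tau$ and $i\in I$ we have $\sigma_{t-1}(x_i)\le\varepsilon$. Also
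$$\sum_{i\in I}e_{t-1}(x_i)^2\le\lambda\|e_{t-1}\|_{t-1}^2\lesssim L(\lambda+\gamma).$$
The maximum of $\theta_t$ is at least its average over these queries, so
$$Y_t\le\frac1{n_1}\sum_{i\in I}\Big(\Delta(x_i)+|e_{t-1}(x_i)|+K\varepsilon\Big)\lesssim KL\varepsilon.\tag{7}$$

*Summation.* Sum (5), using (6), (7), (2) and Lemma 8(ii):
$$\mathrm{Regret}(T)\lesssim n_0+KL\sqrt{\lambda T}+KLT\varepsilon+K\sqrt{\lambda\gamma T}+\sqrt{LT(\lambda+\gamma)}.$$
Since $K\asymp v\sqrt L$, the theorem follows. ∎

## Appendix D. Proof of Lemma 7

Put $p=\nu+d/2$. The RKHS is $H^p(\mathbb R^d)$, and $\langle g,w\rangle_k=\int g\,\Lambda w$. Here $\Lambda$ is a constant multiple of the Fourier multiplier $(a^2+|\xi|^2)^p$, with $a>0$ determined by the length-scale.

We need three facts. In (D1) and (D3), the functions are supported in a ball of radius $\mathcal O(\rho)$, where $\rho\lesssim1$.

**(D1)** $\|g\|_\infty\lesssim\rho^\nu\|g\|_k$.

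**(D2)** Off the diagonal, the kernel of $\Lambda$ is bounded by $C|z-z'|^{-2\nu-2d}$.

**(D3)** Suppose the derivatives of $\chi$ of order $n$ are $\mathcal O(\rho^{-n})$. Then, for every $\delta>0$,
$$\Big|\int g\,[\Lambda,\chi]w\Big|\le\|g\|_k\big(\delta\|w\|_k+C_\delta\rho^{-\nu}\|w\|_\infty\big).$$
If $\rho\asymp1$, no restriction on the support of $g$ is needed.

Fact (D2) is the standard kernel bound $|z-z'|^{-d-2p}$ for a symbol of order $2p$ (Stein, 1993, Chapter VI, §4).

For the other two, rescale to $\rho=1$. On functions supported in a fixed ball, the homogeneous and inhomogeneous $H^p$ norms are equivalent. The rescaled $g$ therefore has $H^p$ norm $\asymp\rho^\nu\|g\|_k$, and (D1) is the Sobolev embedding.

The rescaled symbol is $q_\rho(\xi)=(a^2\rho^2+|\xi|^2)^p$. Since $2p>1$, the mean value theorem and Peetre's inequality give, uniformly in $\rho$,
$$|q_\rho(\xi)-q_\rho(\xi')|\lesssim\langle\xi-\xi'\rangle^C\langle\xi\rangle^p\langle\xi'\rangle^{p-1},\qquad\langle\xi\rangle=(1+|\xi|^2)^{1/2}.$$
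As $\hat\chi$ decays rapidly, Young's inequality bounds the rescaled commutator form by $C\|g\|_{H^p}\|w\|_{H^{p-1}}$. Now (D3) follows from $\|w\|_{H^{p-1}}\le\delta\|w\|_{H^p}+C_\delta\|w\|_{L^2}$.

**A local inequality.** For a smooth cutoff $\chi$, the data terms in $\|\chi u\|_t^2$ and $\langle u,\chi^2u\rangle_t$ coincide. Hence
$$\|\chi u\|_t^2=\frac{\chi(x)^2u(x)}{\sigma_t(x)}+\int\chi u\,[\Lambda,\chi]u.\tag{8}$$
By (1), the first term is at most $|\chi(x)|\,\|\chi u\|_t$.

Call $j$ *interior* if $B(z_j,r_j/2)\subset\mathcal X$, and *exterior* otherwise. By (1), the hypothesis and (D1),
$$|\chi_iu|\lesssim\kappa r_i^\nu a_i\ \text{ on }\mathcal X,\qquad|\chi_iu|\lesssim r_i^\nu a_i\ \text{ everywhere.}\tag{9}$$
Let $\kappa_i=\kappa$ for interior $i$, and $\kappa_i=1$ otherwise. Put
$$\omega=\sup_{z\notin\mathcal X'}|u(z)|\le1,\qquad D_{ij}=r_i+r_j+|z_i-z_j|.$$

Fix an interior $j$. Write $i\sim j$ if $B_i$ meets $B(z_j,r_j/10)$, and let $\psi=\sum_{i\sim j}\chi_i$. There are $\mathcal O(1)$ such $i$, and each has $r_i\asymp r_j$. The function $\psi$ equals one on $B(z_j,r_j/10)$ and is supported in $B(z_j,r_j/2)\subset\mathcal X$.

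Take $\chi=\chi_j$ in (8), and split the last $u$ as $\psi u+(1-\psi)u$. Use (D3) for the first part. For the second, use (D2) and $\|\chi_ju\|_{L^1}\lesssim r_j^{\nu+d}a_j$. Together with (9), this gives
$$a_j\le\chi_j(x)+(\delta+C_\delta\kappa)\sum_{i\sim j}a_i+Cr_j^{\nu+d}\Big(\omega+\sum_i\frac{\kappa_ir_i^{\nu+d}a_i}{D_{ij}^{2\nu+2d}}\Big).\tag{10}$$

**Summation.** Fix $0\le q\le d/2$. Let $S=\sum_jr_j^qa_j$, and let $S_{\rm ext}$ be the part from exterior indices. Bounded overlap and $r(z)\le r_i+|z-z_i|$ give
$$\sum_j\frac{r_j^{q+\nu+d}}{D_{ij}^{2\nu+2d}}\lesssim\int_{\mathbb R^d}(r_i+|z-z_i|)^{q-\nu-2d}\,dz\lesssim r_i^{q-\nu-d}.$$
Also $\sum_jr_j^d\lesssim1$. Multiply (10) by $r_j^q$ and sum over interior $j$. Choose $\delta$ small and then $\kappa$ small, so that the resulting multiple of $S$ can be absorbed. We obtain
$$S\lesssim r(x)^q+S_{\rm ext}+\omega.\tag{11}$$

**Part (a).** The ball $U_j=B(z_j,2r_j)$ contains a subcube of $\mathcal X$ of side $\gtrsim r_j$. On the unit ball, the $H^p$ distance from a function to the polynomials of degree less than $p$ is bounded by a multiple of its top-order seminorm (Dupont and Scott, 1980). For noninteger $p$, this is the Gagliardo seminorm. Rescaling and the equivalence of norms on polynomials therefore give
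$$\|\chi_ju\|_k^2\lesssim|u|^2_{H^p(U_j)}+r_j^{-2p}\int_{U_j\cap\mathcal X}u^2.$$

The balls $U_j$ with $r_j$ in one dyadic range have bounded overlap, and there are $\mathcal O(L)$ ranges. Moreover, $z\in U_j$ implies $r_j\ge r(z)/3$, so $\sum_{j:z\in U_j}r_j^{-2p}\lesssim r(z)^{-2p}$. Adding the data terms and using (9),
$$\sum_ja_j^2\lesssim L\|u\|_t^2+\int_{\mathcal X}u^2r^{-2p}\lesssim L+\kappa^2\sum_ja_j^2.$$
For small $\kappa$, this proves $\sum_ja_j^2\lesssim L$.

An exterior $z_j$ lies within distance $r_j$ of $\partial\mathcal X$. Hence $\mathcal O(\rho^{1-d})$ exterior indices have $r_j\asymp\rho$, and $\sum_{\rm ext}r_j^{d-1}\lesssim L$. For $q=(d-1)/2$, Cauchy–Schwarz gives $S_{\rm ext}\lesssim L$. Now apply (11).

**Part (b).** Take $q=d/2$. Every $B_j$ that meets $B(x,\delta_0/2)$ is interior. There are $\mathcal O(1)$ exterior indices, all with $r_j\asymp1$.

Let $\varphi$ be a smooth cutoff that vanishes on $B(x,\delta_0/8)$ and equals one outside $B(x,\delta_0/4)$. Put $a_\infty=\|\varphi u\|_t$. For exterior $j$ we have $\chi_ju=\chi_j\varphi u$, so $S_{\rm ext}+\omega\lesssim a_\infty$. By (8),
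$$a_\infty^2=\int\varphi u\,[\Lambda,\varphi]u.$$

Let $\psi$ be the sum of the $\chi_j$ whose balls meet the annulus $\delta_0/16\le|z-x|\le\delta_0/2$. These indices are interior and have $r_j\asymp1$. Write $u=\psi u+u_{\rm in}+u_{\rm out}$, where the last two terms are supported inside and outside the annulus. By (9), $\|u\|_{L^1(B(x,\delta_0/2))}\lesssim\kappa S$. The three terms contribute as follows.

- By (D3) with $\chi=1-\varphi$, the term $\psi u$ contributes $\lesssim a_\infty(\delta+C_\delta\kappa)S$.
- Since $[\Lambda,\varphi]u_{\rm in}=-\varphi\Lambda u_{\rm in}$, (D2) bounds the second contribution by $C\|\varphi u\|_\infty\|u_{\rm in}\|_{L^1}\lesssim a_\infty\kappa S$.
- Since $[\Lambda,\varphi]u_{\rm out}=(1-\varphi)\Lambda u_{\rm out}$, (D2) bounds the third by $C\|(1-\varphi)u\|_{L^1}\|u_{\rm out}\|_\infty\lesssim a_\infty\kappa S$.

Thus $a_\infty\lesssim(\delta+C_\delta\kappa)S$. Insert this in (11), and choose $\delta$ and then $\kappa$ small. This gives $S\lesssim R^{d/2}$. ∎

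## Appendix E. Information Gain and Near-Optimal Sets for the Matérn-$\nu$ Kernel

Let $m=\lceil\nu\rceil-1<\nu$. On any cube $Q$ of side $\rho\in[T^{-C},1]$, there is an RKHS-valued polynomial $P_Q$ of degree at most $m$ such that
$$\sup_{y\in Q}\|k_y-P_Q(y)\|_k\lesssim\sqrt L\,\rho^\nu.\tag{12}$$
To see this, identify $k_y$ with $e^{i\xi\cdot y}$ in $L^2$ of the spectral measure. The Taylor remainder in $y$ is $\lesssim\min\{(\rho|\xi|)^{m+1},(\rho|\xi|)^m\}$. Its square integrates against $\langle\xi\rangle^{-2\nu-d}$ to $\mathcal O(\rho^{2\nu}\log(e/\rho))$.

**Lemma 10.** Suppose the queries of a set $I$ of rounds are covered by $N$ cubes of side $\rho\in[T^{-C},1]$. Then:

(i) $\Gamma(I)\lesssim L(N+|I|\rho^{2\nu}/\lambda)$.

(ii) If also $\sigma_{i-1}(x_i)\ge\rho^\nu/L^2$ for all $i\in I$, then $\Gamma(I)\lesssim L^CN$.

*Proof.* Project the vectors $k_{x_i}$ orthogonally onto the span of the coefficients in (12). The Gram matrix splits into two positive semidefinite parts. One has rank $\mathcal O(N)$ and trace at most $T$. The other has trace $\mathcal O(L|I|\rho^{2\nu})$. This gives (i).

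For (ii), subdivide into cubes of side at most $\rho L^{-3/\nu}$, and comparable to it. Then (i) gives $\Gamma(I)\lesssim L^CN+L^{-5}|I|\rho^{2\nu}/\lambda$. By (2), the last term is at most $4\Gamma(I)/L$, so it can be absorbed. ∎

We next use two facts about a real polynomial $P$ of degree at most $m$.

**(P1)** If $Q'\subset Q$ are cubes with side ratio $N$, then $\sup_Q|P|\le C_1N^m\sup_{Q'}|P|$. This follows by bounding the coefficients in coordinates adapted to $Q'$.

**(P2)** If $P^2-b^2\not\equiv0$, then $\{|P|=b\}$ meets $\mathcal O(N^{d-1})$ of the $N^d$ congruent subcubes of any cube. Indeed, inside a unit cube, the $\rho$-neighbourhood of the zero set of a nonzero polynomial of bounded degree has volume $\mathcal O(\rho)$ (Wongkew, 1993).

By (12), on a subcube of $\mathcal X$ of side $\rho$, the gap $\Delta$ is within $E\rho^\nu$ of such a polynomial, where $1\le E\asymp\sqrt L$.

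Fix an integer $J\ge2$ with $J^{\nu-m}\ge8C_1$. A *grid cube* is a closed $J$-adic subcube of $\mathcal X$ of side at least $T^{-2/\nu}$. Put $A(Q)=\sup_Q\Delta/\mathrm{side}(Q)^\nu$, and let $A_0$ be a sufficiently large constant multiple of $E$. Call $Q$ *flat* if $A(Q)\le A_0$, and *steep* otherwise. The cube $\mathcal X$ is flat. Define
$$r_*(y)=\min_{Q\text{ flat}}\{\mathrm{side}(Q)+\mathrm{dist}(y,Q)\}.$$

**Lemma 11.**

(i) $\Delta\lesssim\sqrt L\,r_*^\nu$ on $\mathcal X$.

(ii) Let $Q_0$ be steep, of side $R$. For every grid side $\rho\le R$, the set $\{\Delta\le\rho^\nu\}$ meets $\lesssim L^C(R/\rho)^{d-1}$ grid subcubes of $Q_0$ of side $\rho$.

*Proof.* If $Q$ is steep and $Q'$ is one of its children, (P1) gives
$$A(Q')\ge8(A(Q)-E)-J^\nu E\ge2A(Q).\tag{13}$$
In particular, ancestors of flat cubes are flat.

(i) For $y\in\mathcal X$ we have $r_*(y)\le1$. The minimizing cube, or one of its ancestors, is flat, has side in $(r_*(y)/J,r_*(y)]$, and lies within distance $r_*(y)$ of $y$. Enclose it and $y$ in a subcube of $\mathcal X$ of side at most $2r_*(y)$. Apply (P1) to the approximating polynomial on this subcube.

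(ii) Let $Q$ be a descendant of $Q_0$ at depth $i$, of side $\rho_i>\rho$, and let $P$ be its approximating polynomial. By (13),
$$\sup_Q|P|\ge2^{i-1}A_0\rho_i^\nu.$$
On the other hand, $|P|\le b:=2E\rho_i^\nu$ on $Q\cap\{\Delta\le\rho^\nu\}$.

Put $c_1=1/((m+1)\log_2J)$, and take $N=J^{i'}$ with $1\le i'\le1+c_1i$. Then $N^m\le2^iJ^m$. Since $A_0>4C_1J^mE$, (P1) shows that $\sup|P|>b$ on each of the $N^d$ subcubes of $Q$. Any subcube meeting $\{\Delta\le\rho^\nu\}$ therefore meets $\{|P|=b\}$. By (P2), there are at most $CN^{d-1}$ of them.

Now move from depth $i$ to depth $i+1+\lfloor c_1i\rfloor$, shortening the last step if necessary. The target depth is $\mathcal O(L)$, so it is reached in $\mathcal O(\log L)$ steps. The constants multiply to $L^C$. ∎

## Appendix F. Proof of Theorem 4

Take $\varepsilon=h^\nu$ if $d\ge2$, and $\varepsilon=1/T$ if $d=1$. Since $\gamma\lesssim Lh^{-d}$ and $\lambda=Th^{2\nu+d}$, Theorem 3 gives the stated bound once Assumption 2 is verified. We prove the stronger statement that, with high probability,
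$$|e_t|\le\beta\sigma_t\quad\text{on }\mathcal X,\qquad0\le t<\tau.\tag{14}$$

Let $n$ be the number of settled rounds up to some $t<\tau$. Then
$$n\varepsilon^2/\lambda\lesssim Lh^{1-d}.\tag{15}$$
For $d\ge2$, this follows from (3) and (4), because $\alpha\gamma\lesssim L/h$. For $d=1$, it follows from $n\le T$.

**Scale functions.** Take $\kappa$ from Lemma 7(a). By Lemma 11(i), we can choose $1\le M\asymp\sqrt L$ with $\Delta/M\le\kappa r_*^\nu/2$ on $\mathcal X$. Define
$$\ell_t=\max_{y\in\mathcal X}\{\sigma_t(y)-\Delta(y)/M\}.$$
This sequence is nonincreasing, and $\ell_t\ge\sigma_t(x_0)\ge(1+T)^{-1/2}$. For each dyadic $\rho_0\in[T^{-1/\nu},1]$, the function $r=\rho_0+r_*$ is a nonrandom scale function.

**The good event.** Intersect the following high-probability events:

- those of Lemma 8(i) and (ii);
- those of Lemma 6, for all the scale functions just defined;
- those of Lemma 9, with $b=\theta^*+Ks/L^2$ for every dyadic $s\in[1/T,1]$, and with $y$ in a polynomial-size $1/T$-net of $\mathcal X$ for the metric $\|k_y-k_{y'}\|_k$.

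We prove (14) on this event by induction. It holds at $t=0$ because $B\le\beta$. Fix $1\le t<\tau$, and suppose that it holds at all earlier times.

Put $\bar\ell=\max(\ell_t,\varepsilon)$, and assume first that $\bar\ell\le\kappa/2$. Let $\rho_0$ be the least dyadic number with $\kappa\rho_0^\nu\ge2\bar\ell$, and let $r=\rho_0+r_*$. Then
$$\sigma_t\le\ell_t+\Delta/M\le\kappa r^\nu\quad\text{on }\mathcal X,$$
so Lemma 7(a) applies. It remains to bound $\Gamma_t(B_j)$.

**Location of the queries.** For $i\le t$, put $s_i=\max\{\sigma_{i-1}(x_i),\ell_{i-1},\varepsilon\}\ge\bar\ell$. The induction hypothesis gives $|\theta_i-\theta_0|\le K\sigma_{i-1}$. Since $\theta_i(x_i)\ge\theta_i(x_0)$, it follows that $\Delta(x_i)\le2Ks_i$.

Split the rounds into $\mathcal O(L)$ classes $s<s_i\le2s$, with $s$ dyadic. Fix a class, and put $\rho=s^{1/\nu}\gtrsim\rho_0$ and $\rho'=(4K)^{1/\nu}\rho$. The queries of this class lie in $\{\Delta\le\rho'^\nu\}$. We claim that those in $B_j$ are covered by
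$$N_j\lesssim L^Cv^{1/\nu}(r_j/\rho_0)^{d-1}\tag{16}$$
cubes of side $\rho$. There are three cases.

- If $r_j<2\rho_0$, then $\mathcal O(1)$ cubes suffice.
- If $r_j\le4J\rho'$, then all of $B_j$ is covered by $\lesssim1+(r_j/\rho)^{d-1}\rho'/\rho$ cubes.
- Otherwise $r_*(z_j)\ge r_j/2$, so every grid cube that meets $B_j$ and has side in $(r_j/(4J),r_j/4]$ is steep. There are $\mathcal O(1)$ such cubes. Apply Lemma 11(ii) at the least grid side that is at least $\rho'$, and then subdivide. This uses $\lesssim L^C(r_j/\rho')^{d-1}(\rho'/\rho)^d$ cubes.

Since $\rho'/\rho\lesssim L^Cv^{1/\nu}$, this proves (16).

**Information in one class.** Divide the class into three groups.

*Group 1: $\sigma_{i-1}(x_i)>s/L^2$.* By Lemma 10(ii), the queries of this group in $B_j$ have information gain $\lesssim L^CN_j$.

*Group 2: $\sigma_{i-1}(x_i)\le s/L^2$ and $s_i=\ell_{i-1}$.* In these rounds
$$\max\theta_i\le b:=\theta^*+Ks/L^2.$$
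Let $i^*$ be the last of them. Then $\ell_{i^*-1}>s$. In the kernel metric, $\sigma_{i^*-1}$ is $1$-Lipschitz and $\Delta$ is $B$-Lipschitz. Hence some net point $y$ satisfies
$$\sigma_{i-1}(y)\ge\Delta(y)/M+s/2$$
for $i=i^*$, and by monotonicity for every $i\le i^*$. For such $i$, the induction hypothesis gives
$$b-\mu_{i-1}(y)\le\big(2K/L^2+M+\beta\big)\sigma_{i-1}(y)\le2\beta\sigma_{i-1}(y).$$
The last step uses $v\ge L^2$ and $T$ large. By Lemma 9, the group has $\lesssim L\lambda/s^2$ rounds. By Lemma 10(i), its queries in $B_j$ have information gain $\lesssim LN_j+L^2$.

*Group 3: all remaining rounds.* Here $s_i=\varepsilon$, so these rounds are settled and $s\le\varepsilon$. Let $n(B_j)$ be the number of settled rounds up to $t$ with a query in $B_j$. By Lemma 10(i), the contribution is $\lesssim L(N_j+n(B_j)\varepsilon^2/\lambda)$.

**Closing the induction.** Summing over groups and classes gives
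$$\Gamma_t(B_j)+L\lesssim L^C\Big(v^{1/\nu}(r_j/\rho_0)^{d-1}+n(B_j)\varepsilon^2/\lambda\Big).$$
We have $\rho_0^{1-d}\le h^{1-d}$, and bounded overlap gives $\sum_jn(B_j)\lesssim n$. Lemma 7(a), Cauchy–Schwarz and (15) now yield
$$\sum_ja_j\sqrt{\Gamma_t(B_j)+L}\lesssim L^C\big(v^{1/\nu}h^{1-d}\big)^{1/2}.$$
By Lemma 6 and (4),
$$|e_t(x)|/\sigma_t(x)\le B+\mathcal O\big(vL^{C-c/2}\big).$$
The exponent $C$ does not depend on $c$. For $c$ large, the right side is at most $\beta$.

Finally, suppose that $\bar\ell>\kappa/2$. Then every class has $\rho\gtrsim1$, so $\mathcal O(1)$ cubes of side $\rho$ cover $\mathcal X$. The same three groups and (15) give $\Gamma([t])\lesssim L^Ch^{1-d}$. By (1), Lemma 8(ii) and (4),
$$|e_t|/\sigma_t\lesssim\sqrt L+vL^{C-c/2},$$
which again gives (14).

This completes the induction. Parts (a) and (b) follow by substitution. ∎

## Appendix G. Proof of Theorem 5

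Apply Lemma 10(ii) to the initial design with $\rho=h^{1/2}$, and use (2). This gives
$$n_0\lesssim L^C\lambda h^{-\nu-d/2}\le L^CTh^\nu.$$
It therefore suffices to verify Assumption 2 with $\varepsilon=h^\nu$.

Take $\kappa$ from Lemma 7(b), and put $R=\kappa^{-1/\nu}h^{1/2}$. If $R>\delta_0/10$, then $h\gtrsim1$ and the claimed bound is trivial. Otherwise let $r(z)=R+|z-x_0|$. For $t\ge n_0$ we have $\sigma_t\le h^{\nu/2}\le\kappa r^\nu$ on $\mathcal X$, so Lemma 7(b) applies at $x=x_0$.

Fix $n_0\le t<\tau$, and cover $B_j$ by $\mathcal O((r_j/h)^d)$ cubes of side $h$. Lemma 10(ii) handles the rounds with $\sigma_{i-1}(x_i)>h^\nu$, which include all the initial rounds. Lemma 10(i) handles the other rounds, of which there are at most $n_1$. By (3),
$$\Gamma_t(B_j)+L\lesssim L^C\big((r_j/h)^d+\alpha\gamma\big)\lesssim L^C(r_j/h)^d.$$
The last step uses $\alpha\gamma\lesssim Lh^{-d/2}$ and $r_j\ge h^{1/2}$.

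Lemmas 6 and 7(b) now give, with high probability,
$$\frac{|e_t(x_0)|}{\sigma_t(x_0)}\le B+\mathcal O\big(\lambda^{-1/2}L^C(R/h)^{d/2}\big)\le B+\mathcal O\big(vL^{C-c/2}\big).$$
For $c$ large this is at most $\beta$, so Assumption 2 holds. Parts (a) and (b) follow by substitution. ∎
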